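# How Much Can a Minority Borrow? Tight Limits on the Regularizing Effect of Group-Fair Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Cousins, Kumar, and Venkatasubramanian (2024) bound each group's generalization error in fair learning by a Rademacher average of a restricted hypothesis class. We determine how far such bounds can be improved. Under egalitarian training, over a class of any complexity, each group's training risk equals its true risk clipped at the largest training risk, up to twice the Hoeffding error of one fixed model. A group that is not nearly the worst off therefore needs no complexity term, and a matching lower bound shows how this guarantee degrades near a tie. Under equally weighted $p$-power-mean training, suppose a minority with $m_2$ samples shares its distribution with a majority that has $m_1$. We show that the minority's worst-case expected train-test gap at VC dimension $d$ is, up to absolute constants,
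$$\frac1{\sqrt{m_2}}+\min\left\{1,\ \sqrt{\frac d{m_2}},\ \sqrt{\frac d{m_1}}+\frac{\ln(m_1/m_2)}{p}\right\}.$$
No analysis can remove the last term, and it grows with the majority's sample size.

## 1 INTRODUCTION

A model trained for several groups can overfit the smallest of them. Welfare-centric learning makes this concern pressing, because it minimizes a *malfare* $W(\hat R_1(h),\dots,\hat R_g(h))$ of the per-group training risks, and so may give a few points great influence. Uniform convergence bounds the train-test gap of group $i$ by $O(\sqrt{d/m_i})$, however much data the other groups supply.

Cousins, Kumar, and Venkatasubramanian (2024), henceforth CKV, observe that the other groups limit which models can be learned. They replace the hypothesis class in the bound for group $i$ by a restricted class, and find numerically that this helps most under egalitarian (minimax) training. Their work leaves open whether a complexity term is needed at all, and how much a minority can gain from a majority of a given size.

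We answer both questions with matching upper and lower bounds. Egalitarian training obeys a form of complementary slackness. A group whose training risk lies $s$ below the maximum has gap $O(1/\sqrt{m_i}+1/(m_is))$ over every class, and this is optimal. For other power-means, we find the minority's worst-case gap up to constants under equal and under proportional weights. When the class can memorize the minority's sample, we find the limiting worst-case gap exactly, for all weights.

Section 2 gives notation and earlier work. Section 3 states the bounds, and Section 4 gives examples that compare them with those of CKV and test their assumptions. Appendix A contains the proofs.

## 2 BACKGROUND

### 2.1 Preliminaries

Each hypothesis $h\in\mathcal H$ has a loss $\ell_h(z)\in[0,1]$. There are $g\ge2$ groups with independent samples $\mathbf z_i\sim\mathcal D_i^{m_i}$, true risks $R_i(h)$, and empirical risks $\hat R_i(h)$. The letters $c,C$ denote positive absolute constants, $\asymp$ denotes equality up to such constants, and $x_+=\max\{x,0\}$.

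**Group-Fair Learning.** For $p\in[1,\infty)$ and positive weights $w$ summing to one, the power-mean malfare is $W_p(r)=(\sum_iw_ir_i^p)^{1/p}$. The egalitarian malfare is $W_\infty(r)=\max_ir_i$.

**Definition 1** (Penalized Empirical Malfare Minimizer). Given a penalty $\Omega:\mathcal H\to\mathbb R$ and an order on $\mathcal H$ that breaks ties, both independent of the data, let
$$\hat h=\operatorname*{argmin}_{h\in\mathcal H}\ W_p\big(\hat R_1(h),\dots,\hat R_g(h)\big)+\Omega(h).$$
Risks written without an argument are evaluated at $\hat h$. The *gap* of group $i$ is $\Delta_i=R_i-\hat R_i$. Its *slack* is $\hat s_i=\hat V-\hat R_i$, where $\hat V=\max_j\hat R_j$.

The learner of CKV has $\Omega=0$, as do all our lower bounds. Our upper bounds allow any $\Omega$. Taking $\Omega$ to be Gumbel noise shows that they also cover Gibbs sampling at any temperature.

We take $\mathcal H$ finite, but no bound depends on $|\mathcal H|$. The upper bounds extend to compact parameter spaces with continuous loss and penalty and an almost surely unique minimizer, because minimizers over successively finer nets converge to $\hat h$.

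**Statistical Background.** For $\delta\in(0,1)$, put $\varepsilon=\sqrt{\ln(1/\delta)/2m}$, and write $\varepsilon_i$ when $m=m_i$. If replacing one of $m$ sample points changes $f$ by at most $1/m$, then
$$\Pr(f\ge\mathbb Ef+\varepsilon)\le\delta,\qquad\Pr(f\le\mathbb Ef-\varepsilon)\le\delta.\tag{1}$$
For i.i.d. samples this is McDiarmid's (1989) inequality. The same martingale proof applies to a uniformly random $m$-subset of a finite population: transposing two possible values of the next draw changes the final subset by at most one element.

Let $\mathfrak R_n(\mathcal D)$ be the Rademacher average of the loss class on $n$ points from $\mathcal D$. The expected one-sided supremum deviation on $n$ points is nonincreasing in $n$ and at most $2\mathfrak R_n(\mathcal D)$. For the 0-1 loss and VC dimension $d$, we have $\mathfrak R_n\le C\sqrt{d/n}$ (Vershynin, 2018).

### 2.2 Related work

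Cousins (2021) and Diana et al. (2021) apply uniform convergence to each group separately. The sharpest per-group bound we know for malfare minimizers is Theorem 4 of CKV,
$$|\Delta_i|\le2\hat{\mathfrak R}(\hat{\mathcal H}_i)+2\varepsilon_i,\tag{2}$$
where $\hat{\mathfrak R}$ is the empirical Rademacher average of the losses on $\mathbf z_i$. To define $\hat{\mathcal H}_i$, first compute a threshold: the least empirical malfare after $\hat R_i$ is raised by $2\varepsilon_i$. Then keep each $h$ whose malfare is at most this threshold after $\hat R_i(h)$ is lowered by $4\hat{\mathfrak R}(\mathcal H)+4\varepsilon_i$. We borrow their idea of conditioning on the other groups' samples.

**Other multi-group guarantees.** Laakom et al. (2025) bound the overfitting of fairness metrics by mutual information. Multi-group learning (Tosh and Hsu, 2022; Okoroafor, 2026) and transfer learning (Hanneke and Kpotufe, 2019) design learners with small excess risk, whereas we study the gap of a given learner. Sagawa et al. (2020) identify memorization of minority points as a failure of reweighted training. One of our lower bounds uses that mechanism.

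**Selection with a margin.** A selection that survives changing many sample points generalizes, by propose-test-release (Dwork and Lei, 2009) and the transfer theorems of differential privacy (Dwork et al., 2015; Bassily et al., 2016). The Ladder of Blum and Hardt (2015) uses margins similarly. Our proof of Theorem 4 is an isoperimetric version of this idea, although $\hat h$ itself may change when a single point does.

Selective inference also needs little correction for a clear winner. Those results use Gaussianity (Lee et al., 2016; Andrews et al., 2024), or a joint tail bound over the competitors (Zrnic and Fithian, 2024). Here a group can have large slack while arbitrarily many models tie with $\hat h$. Finally, our use of the concentration of optimal values to locate a minimizer is in the spirit of Chatterjee (2014).

## 3 SHARP BOUNDS ON PER-GROUP OVERFITTING

Section 3.1 gives the main tool. We apply it to egalitarian training in Section 3.2 and to general power-means in Section 3.3. Section 3.4 determines the worst-case gap of a minority.

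### 3.1 Selection Does Not Overshoot

Suppose a learner gains nothing by pushing an empirical risk below some target. We show that the selected risk then cannot fall far below both the target and its own mean, however many models compete. The reason is that the running maximum of an empirical process is concentrated at every step. If it is still below a level, it is unlikely to jump far above that level at the next step.

**Lemma 2** (No Overshoot). *Draw $m$ points i.i.d., or as a uniformly random subset of a finite population. Let $X_h$ be the average of $\ell_h$ over them, and $\mu_h=\mathbb EX_h$. Fix functions $\varphi_h:\mathbb R\to\mathbb R$ and numbers $a_h$. Let $\hat h$ minimize $\varphi_h(X_h)$, with ties broken in a fixed order.*

1. *If each $\varphi_h$ is nonincreasing on $(-\infty,a_h]$, then $X_{\hat h}>\min\{\mu_{\hat h}-\varepsilon,\ a_{\hat h}-2\varepsilon\}$ with probability at least $1-3\delta$.*
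2. *If each $\varphi_h$ is nondecreasing on $[a_h,\infty)$, then $X_{\hat h}<\max\{\mu_{\hat h}+\varepsilon,\ a_{\hat h}+2\varepsilon\}$ with probability at least $1-3\delta$.*
3. *If each $\varphi_h$ is nondecreasing on $\mathbb R$, then $X_{\hat h}\le\mu_{\hat h}+\varepsilon$ with probability at least $1-\delta$.*

### 3.2 Egalitarian Malfare

Under egalitarian training, the target for group $i$ is the largest training risk among the other groups.

**Theorem 3** (Clipping Law). *Let $p=\infty$. For any class, any distributions, and any group $i$, the following hold together with probability at least $1-4\delta$.*

1. $\min\{R_i-\varepsilon_i,\ \hat V-2\varepsilon_i\}\le\hat R_i\le\min\{R_i+\varepsilon_i,\ \hat V\}$.
2. *If $\hat s_i>2\varepsilon_i$, then $|\Delta_i|\le\varepsilon_i$.*
3. *For every group $j$, $\ -\varepsilon_i\le\Delta_i\le(\Delta_j+R_i-R_j)_++2\varepsilon_i$.*

Part 1 determines the gap from both sides: it is $(R_i-\hat V)_+$, up to $2\varepsilon_i$. Part 2 removes the Rademacher term from (2) under a condition that can be read off the training risks. Such a group's training set gives the same error bar as a held-out set of equal size. By part 3, a minority whose true risk is no higher than the majority's overfits no more than the majority does, up to $2\varepsilon_i$. The two groups may even have disjoint supports.

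The next result gives the exact tradeoff when the slack is small.

**Theorem 4** (Complementary Slackness and Its Optimality). *Let $p=\infty$.*

1. *For any class, any distributions, and all $s,t\in(0,1]$,*
$$\Pr(\hat s_i\ge s,\ \Delta_i\ge t)\le\tfrac32\exp\big(-m_i\,t\min\{s,t\}/5\big).$$
2. *For all sample sizes, $s\in(0,\frac12]$, and $t\in(0,\frac1{20}]$, some two-group instance satisfies*
$$\Pr(\hat s_i\ge s,\ \Delta_i\ge t)\ge c\exp\big(-Cm_i\,t\min\{s,t\}\big).$$

Thus the smallest gap that slack $s$ certifies over all classes, with failure probability $\delta$, has order
$$\sqrt{\frac{\ln(1/\delta)}{m_i}}+\frac{\ln(1/\delta)}{m_is},$$
whenever $\delta$ and this quantity are below a small constant.

### 3.3 General Power-Means

For finite $p$, lowering $\hat R_i$ always lowers the objective, so there appears to be no target. A target appears when two groups overlap. Given their pooled points, an easy draw for one group is a hard draw for the other, and moving loss between them stops helping at a fixed ratio of risks.

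**Definition 5** (Clipping Ratio). For groups $i\ne j$, let $\rho=\dfrac{w_i/m_i}{w_j/m_j}$ be the ratio of their per-point weights. Put $\kappa=1$ if $\rho\le1$ or $p=\infty$. Otherwise put $\kappa=\rho^{-1/(p-1)}$, read as $0$ when $p=1$.

**Theorem 6** (Power-Mean Clipping Law). *Let $p\in[1,\infty]$ and $m_i\le m_j$. Suppose $\mathcal D_j\ge\alpha\mathcal D_i$ as measures, for some $\alpha\in(0,1]$. Put $n=\lceil\alpha m_j/2\rceil$ and $\eta=2\mathfrak R_n(\mathcal D_i)+\sqrt{\ln(1/\delta)/2n}$. With probability at least $1-5\delta-e^{-\alpha m_j/8}$,*
$$\min\{R_i-\varepsilon_i-\eta,\ \ \kappa\hat R_j-4\varepsilon_i\}\le\hat R_i\le R_i+\varepsilon_i.$$

The complexity of $\mathcal H$ enters only at the sample size $n$, which is set by the larger group. The remaining groups are arbitrary.

### 3.4 The Worst-Case Gap of a Minority

Consider two groups with $m_1\ge m_2$, binary classification under the 0-1 loss, and $\Omega=0$. The most favorable setting for pooling is $\mathcal D_1=\mathcal D_2$. For $d\ge1$, let
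$$\Gamma=\sup\mathbb E|\Delta_2|,$$
where the supremum is over common distributions, finite classes of VC dimension at most $d$, and tie-breaking orders. For $\tau\in[0,\frac12]$, define $\Gamma^\tau$ in the same way, but allow all pairs of distributions with $R_2(h)\le R_1(h)+\tau$ for every $h$. Write $\gamma_j=\sqrt{d/m_j}$, and take $\rho$ and $\kappa$ with $i=2$, $j=1$.

**Theorem 7** (Limits of Pooling). *The following hold with constants independent of $p,w,d,m_1,m_2,\tau$.*

1. *For equal weights and every $p\in[1,\infty]$,*
$$\Gamma\asymp m_2^{-1/2}+\min\Big\{1,\ \gamma_2,\ \gamma_1+\frac{\ln(m_1/m_2)}p\Big\}.$$
2. *For weights proportional to the sample sizes and every $p$, $\ \Gamma\asymp m_2^{-1/2}+\min\{1,\gamma_1\}$.*
3. *For all weights, every $p$, and $d\ge m_2$,*
$$1-\kappa-\frac1{m_2}\ \le\ \Gamma\ \le\ 1-\kappa+C\big(\gamma_1+m_2^{-1/2}\big).$$
4. *For $p=\infty$, $\ \Gamma^\tau\asymp m_2^{-1/2}+\min\{1,\gamma_2,\gamma_1+\tau\}$.*

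The lower bounds concern the actual gap, so they limit every refinement of (2).

Part 1 shows that more majority data can increase minority overfitting. Take $d=m_2\ge p^2$ with $p$ large. Then $\Gamma$ has order $1$ when $m_1=m_2$, falls to order $(\ln p)/p$ when $m_1\approx p^2m_2$, and returns to order $1$ when $m_1\ge e^pm_2$.

Part 3 gives an exact constant. Let each minority point count twice as much as a majority point, and let $m_2\to\infty$ with $m_2\le d=o(m_1)$. Then $\Gamma\to1-2^{-1/(p-1)}$. This limit is $1$ for utilitarian training, $\frac12$ for $p=2$, and $0$ for egalitarian training.

## 4 EXAMPLES

**The restricted-class bound can stay constant while Theorem 3 converges.** Let $p=\infty$, and let group 2 be uniform on a large finite set. One hypothesis $h_0$ has loss $\frac12$ on group 1 and $0$ on group 2. The others have loss $0$ on group 1 and realize all $\{\frac23,1\}$-valued losses on group 2.

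When the points of $\mathbf z_2$ are distinct, $\hat{\mathfrak R}(\mathcal H)\ge\frac16$. Lowering $\hat R_2$ by $\frac23$ brings every malfare to at most $\frac12$, so $\hat{\mathcal H}_2=\mathcal H$. The bound (2) therefore exceeds $\frac13$ at every sample size. However, $\hat h=h_0$ has slack $\frac12$, so Theorem 3 certifies $|\Delta_2|\le\varepsilon_2$ once $\varepsilon_2<\frac14$.

**Overlap and the tie-breaking rule matter.** In the *memorization instance*, inputs are uniform on $N$ points, every label is $1$, and $\mathcal H$ consists of the indicators of sets of size at most $m_2$. Its VC dimension is $m_2$, and every true risk is at least $1-m_2/N$.

Give this distribution to group 2, and put group 1 on an extra point that every hypothesis misclassifies. For any finite $p$, the learner memorizes $\mathbf z_2$. The slack is then $1$, and the gap tends to $1$ as $N\to\infty$. The same happens for $p=\infty$ if ties are broken by leximin. So Theorem 6 needs overlap, and Theorem 3 needs its assumption on ties.

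**A remark on the restricted classes.** CKV also assert that, with high probability, $\hat{\mathcal H}_i$ contains a population version $\mathcal H_i^*$, whose threshold uses $R_i+\varepsilon_i$ in place of $\hat R_i+2\varepsilon_i$. This inclusion can fail. Give both groups the memorization instance, with $p=\infty$, $2\varepsilon_2+1/m_2<1$, and $N$ large. The population threshold is at least $1$, so $\mathcal H_2^*=\mathcal H$. Memorizing one majority point and $m_2-1$ minority points shows that the empirical threshold is below $1$, so $\hat{\mathcal H}_2$ omits the empty set. This does not contradict (2) itself, and our proofs use neither statement.

## 5 CONCLUSION

Egalitarian training has a regularizing effect that does not depend on the hypothesis class. Up to sampling error, it overfits only the groups whose true risk exceeds the largest training risk, and it overfits them by exactly that excess. Finite power-means keep a weaker form of this effect when groups overlap, and Theorem 7 measures what is lost by upweighting a minority.

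Two questions remain. We have not determined $\Gamma$ for arbitrary weights when $d<m_2$. Our upper bounds also cover only exact minimizers and Gibbs samplers, and we do not know which local optimization methods obey a clipping law.

## A Proofs

We condition on $\Omega$ and the tie-breaking order throughout. Pairs $(v,h)$ of a score and a hypothesis are compared lexicographically, so the learner selects the smallest pair.

### Proof of Lemma 2

*Part 1.* Put $b_h=\min\{\mu_h+\varepsilon,a_h\}$ and $Y_h=b_h-X_h$. Then $\mathbb EY_h\le\varepsilon$, and the claim fails exactly when $Y_{\hat h}\ge2\varepsilon$. Number the hypotheses $1,\dots,N$ in increasing order of the deterministic keys $K_h=(\varphi_h(b_h-2\varepsilon),h)$.

Suppose $Y_{\hat h}\ge2\varepsilon$. If some $h$ before $\hat h$ had $0\le Y_h\le2\varepsilon$, monotonicity would give
$$(\varphi_h(X_h),h)\le K_h<K_{\hat h}\le(\varphi_{\hat h}(X_{\hat h}),\hat h),$$
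contrary to the choice of $\hat h$. Hence the first index $J$ with $Y_J\ge0$ satisfies $Y_J\ge2\varepsilon$.

Let $M_k=\max_{l\le k}Y_l$, to which (1) applies. Let $k^*$ be the first index with $\mathbb EM_{k^*}\ge\varepsilon$, or $N+1$ if there is none. This index is deterministic, and there are three cases.

- If $J<k^*$, then $M_{k^*-1}\ge2\varepsilon$, although its mean is below $\varepsilon$.
- If $J=k^*$, then $Y_{k^*}\ge2\varepsilon$, although its mean is at most $\varepsilon$.
- If $J>k^*$, then $M_{k^*}<0$, although its mean is at least $\varepsilon$.

By (1), each event has probability at most $\delta$.

*Part 2.* Apply part 1 to the losses $1-\ell_h$, the functions $x\mapsto\varphi_h(1-x)$, and the targets $1-a_h$.

*Part 3.* Let $h^\circ$ minimize $(\varphi_h(\mu_h+\varepsilon),h)$. With probability at least $1-\delta$, we have $X_{h^\circ}\le\mu_{h^\circ}+\varepsilon$. On this event, any $h$ with $X_h>\mu_h+\varepsilon$ differs from $h^\circ$ and satisfies
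$$(\varphi_h(X_h),h)\ge(\varphi_h(\mu_h+\varepsilon),h)>(\varphi_{h^\circ}(\mu_{h^\circ}+\varepsilon),h^\circ)\ge(\varphi_{h^\circ}(X_{h^\circ}),h^\circ).$$
No such $h$ is selected. ∎

### Proof of Theorem 3

Condition on all samples other than $\mathbf z_i$, and put $F_h=\max_{j\ne i}\hat R_j(h)$. The learner minimizes $\varphi_h(\hat R_i(h))$, where $\varphi_h(x)=\max\{F_h,x\}+\Omega(h)$. This function is nondecreasing, and it is constant on $(-\infty,F_h]$. By parts 1 and 3 of Lemma 2, with probability at least $1-4\delta$,
$$\min\{R_i-\varepsilon_i,\ F_{\hat h}-2\varepsilon_i\}\le\hat R_i\le R_i+\varepsilon_i.$$
Part 1 follows, since $\hat R_i\le\hat V$ and $\hat V$ equals either $F_{\hat h}$ or $\hat R_i$.

If $\hat s_i>2\varepsilon_i$, then $\hat R_i<\hat V-2\varepsilon_i$, so part 1 forces $\hat R_i\ge R_i-\varepsilon_i$. This gives part 2. Part 3 follows from part 1 and $R_i-\hat V\le R_i-\hat R_j=\Delta_j+R_i-R_j$. ∎

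### Proof of Theorem 4

Write $m=m_i$ and $X_h=\hat R_i(h)$.

*Part 1.* Decreasing $s$ enlarges the event, so assume $s\le t$. Condition on the other samples and define $F_h$ as above. The event is the union of the sets
$$A_h=\{\mathbf z:\ \hat h=h,\ \ X_h\le F_h-s,\ \ X_h\le R_i(h)-t\}.$$
We show that these sets are far apart and that their neighborhoods grow quickly.

Suppose $(F_h+\Omega(h),h)<(F_{h'}+\Omega(h'),h')$. On $A_{h'}$ the winning score is $F_{h'}+\Omega(h')$. Hence $X_h>F_h$ there, as otherwise $h$ would beat $h'$. On $A_h$ we have $X_h\le F_h-s$. Points of these two sets therefore differ in more than $ms$ coordinates.

Let $Z,Z'\sim\mathcal D_i^m$ be independent, and let $Z^{(l)}$ be $Z$ with coordinate $l$ replaced by $Z'_l$. For a measurable set $B$, let $B^+$ consist of $B$ and all $\mathbf z$ such that $\Pr(Z^{(l)}\in B\mid Z=\mathbf z)>0$ for some $l$. Every point of $B^+$ is within Hamming distance one of $B$. If $R_i(h)-X_h\ge t/2$ on $B$, then
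$$\frac t2\Pr(B)\le\frac1m\sum_{l=1}^m\mathbb E\Big[\mathbf 1\{Z\in B\}\big(\ell_h(Z'_l)-\ell_h(Z_l)\big)\Big].$$
Exchanging $Z_l$ and $Z_l'$ shows that the event $\{Z\in B,\ Z^{(l)}\in B\}$ contributes zero to term $l$. The rest of that term is at most
$$\Pr(Z\in B,\ Z^{(l)}\notin B)=\Pr(Z\notin B,\ Z^{(l)}\in B)\le\Pr(B^+\setminus B).$$
Thus $\Pr(B^+)\ge(1+t/2)\Pr(B)$.

Enlarge each $A_h$ in this way $K=\lfloor ms/2\rfloor$ times. At every stage $R_i(h)-X_h\ge t-K/m\ge t/2$, so the growth bound applies. The final sets are disjoint because $2K\le ms$. Hence
$$\sum_h\Pr(A_h)\le(1+t/2)^{-K}\le\tfrac32e^{-mst/5},$$
where we used $\ln(1+t/2)\ge2t/5$ on $[0,1]$.

*Part 2.* Let $U\sim\mathrm{Bin}(m,\frac12)$, with mass function $\pi$.

First suppose $s\ge t$ or $mt^2\le1$. Use a single hypothesis, with Bernoulli$(\frac12)$ loss on group $i$ and loss $1$ on the other group. Then $\Delta_i\ge t$ implies $\hat s_i\ge\frac12$. The claim follows from the standard reverse Chernoff bound $\Pr(U\le m(\frac12-t))\ge ce^{-Cmt^2}$, valid for $t\le\frac14$ (see Klein and Young, 2015).

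Now suppose $s<t$ and $mt^2>1$, so that $mt>20$. Use $N$ hypotheses, each with constant loss $\frac12-t$ on the other group. Their losses on group $i$ are the coordinates of a uniform point of $\{0,1\}^N$. The learner selects the first hypothesis with $X_h\le\frac12-t$, if there is one.

Put $k=\lfloor m(\frac12-t)\rfloor$, $r=\lceil ms\rceil$, and $L=\lceil mt\rceil$. As $N\to\infty$, the law of $mX_{\hat h}$ tends to that of $U$ given $U\le k$. The event $mX_{\hat h}\le k-r$ implies $\hat s_i\ge s$ and $\Delta_i\ge t$.

We have $\pi(v-1)/\pi(v)=v/(m-v+1)$. For $v\le k$ this is at most $1-2t$, so
$$\Pr(U\le k-L\mid U\le k)\le(1-2t)^L\le e^{-2}<\tfrac15.$$
For $v\ge k-L-r+2>m/2-3mt-1$, the same ratio is at least $(1-8t)/(1+8t)\ge e^{-18t}$. Shifting the window $\{k-L+1,\dots,k\}$ down by $r$ therefore gives
$$\Pr(U\le k-r\mid U\le k)\ge\tfrac45e^{-18t(ms+1)}>\tfrac14e^{-18mts}.$$
A sufficiently large $N$ proves the claim. ∎

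### Proof of Theorem 6

The upper inequality fails with probability at most $\delta$, by part 3 of Lemma 2 applied conditionally on the other samples.

For the lower inequality, write $\mathcal D_j=\alpha\mathcal D_i+(1-\alpha)\mathcal D'$ and generate the data in two steps.

1. Draw $N\sim\mathrm{Bin}(m_j,\alpha)$ and a *pool* of $N+m_i$ independent points from $\mathcal D_i$. Also draw $m_j-N$ points from $\mathcal D'$ for group $j$, and the samples of all remaining groups.
2. Give a uniformly random $m_i$-subset of the pool to group $i$, and the rest to group $j$.

The empirical risks have the correct joint law. Condition on step 1. The mean $\mu_h$ of $X_h=\hat R_i(h)$ is now the average loss on the pool, and the total $T_h=m_i\hat R_i(h)+m_j\hat R_j(h)$ is fixed. Hence $\hat R_j(h)=y_h(X_h)$, where $y_h(x)=(T_h-m_ix)/m_j$.

The objective is therefore a fixed function $\varphi_h$ of $X_h\in[0,T_h/m_i]$. Extend it to $\mathbb R$ by its endpoint values. For finite $p$, on that interval, it is an increasing function of $w_ix^p+w_jy_h(x)^p$, whose derivative has the sign of
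$$\rho\,x^{p-1}-y_h(x)^{p-1}.\tag{3}$$

Let $a_h=\kappa T_h/(m_j+\kappa m_i)$, the solution of $x=\kappa y_h(x)$. For $0<x<a_h$ we have $x<\kappa y_h(x)$, so (3) is nonpositive. For $p=\infty$, on the same range, $\max\{x,y_h(x)\}=y_h(x)$ is decreasing. In all cases $\varphi_h$ is nonincreasing on $(-\infty,a_h]$.

By part 1 of Lemma 2, with probability at least $1-3\delta$, either $\hat R_i>\mu_{\hat h}-\varepsilon_i$ or $\hat R_i>a_{\hat h}-2\varepsilon_i$. In the second case,
$$\hat R_i-\kappa\hat R_j=(1+\kappa m_i/m_j)(\hat R_i-a_{\hat h})\ge-4\varepsilon_i.$$
For the first case, Chernoff's bound gives $N\ge n$ except with probability $e^{-\alpha m_j/8}$. Given such an $N$, the pool is an i.i.d. sample of size at least $n$. By (1) and symmetrization, $\max_h(R_i(h)-\mu_h)\le\eta$ except with probability $\delta$. A union bound completes the proof. ∎

### Proof of Theorem 7

We prove one upper bound and four lower bounds, and then combine them. Integrating a tail bound over $\delta$ turns a term $C\varepsilon_2$ into a term $C'm_2^{-1/2}$ in expectation.

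**Upper bound.** Apply Theorem 6 with $\alpha=1$. We have $R_2-\kappa\hat R_1\le\Delta_1+1-\kappa$, and $\Delta_1\le C\gamma_1+\varepsilon_1$ with probability at least $1-\delta$. So $|\Delta_2|\le1-\kappa+C\gamma_1+C\varepsilon_2$, except with probability $6\delta+e^{-m_1/8}$. Since $|\Delta_2|\le1$, integration gives
$$\Gamma\le1-\kappa+C\big(\gamma_1+m_2^{-1/2}\big).\tag{4}$$
Uniform convergence on group 2 also bounds both $\Gamma$ and $\Gamma^\tau$ by $C\min\{1,\gamma_2\}$.

**The coin instance.** Let $x$ be uniform on $\{1,\dots,k\}$, let the label be an independent fair sign, and let $\mathcal H=\{\pm1\}^k$. Every true risk is $\frac12$. On $m\ge k$ points, let $S_x$ be the sum of the labels at $x$, and put $A=\sum_x|S_x|/2m$. Every empirical risk lies in $[\frac12-A,\frac12+A]$, and the lower endpoint is attained.

We have $\mathbb ES_x^2=m/k$ and $\mathbb ES_x^4\le4(m/k)^2$, so Hölder's inequality gives $\mathbb E|S_x|\ge\frac12\sqrt{m/k}$. With the Cauchy–Schwarz and Paley–Zygmund inequalities, this yields
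$$\mathbb EA\ge\tfrac14\sqrt{k/m},\qquad\mathbb EA^2\le\frac k{4m},\qquad\Pr\big(A\ge\tfrac18\sqrt{k/m}\big)\ge\tfrac1{16}.\tag{5}$$
Write $A_j$ for the value of $A$ on $\mathbf z_j$.

**(a) Always, $\Gamma\ge\frac14m_2^{-1/2}$.** Take $k=1$, so that $|\Delta_2|=A_2$.

**(b) If $\rho\ge1$, then $\Gamma\ge c\min\{1,\gamma_1\}$.** Use the coin instance with $k=\min\{d,m_1+m_2\}$. Condition on the pool as in the proof of Theorem 6. The pool is now the entire data set, so $y_h(\mu_h)=\mu_h$. For $x\ge\mu_h$ we have $x\ge y_h(x)$. Thus $\varphi_h$ is nondecreasing on $[\mu_h,\infty)$, by (3) for finite $p$ and directly for $p=\infty$.

Part 2 of Lemma 2 with $a_h=\mu_h$ shows that, with probability at least $1-3\delta$,
$$\hat R_2-\hat R_1=(1+m_2/m_1)(\hat R_2-\mu_{\hat h})\le4\varepsilon_2.$$
Let $h'$ minimize $\mu_h$, so that $h'$ is determined by the pool. By (1), $|\hat R_2(h')-\mu_{h'}|\le\varepsilon_2$ with probability at least $1-2\delta$. Then also $|\hat R_1(h')-\mu_{h'}|\le(m_2/m_1)\varepsilon_2$. A power-mean lies between its smallest and largest arguments, so optimality of $\hat h$ gives
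$$\hat R_2-4\varepsilon_2\le\min_j\hat R_j\le\max_j\hat R_j(h')\le\mu_{h'}+\varepsilon_2.$$
Integrating and applying (5) to the pool, we obtain
$$\mathbb E\Delta_2\ge\tfrac14\sqrt{k/(m_1+m_2)}-Cm_2^{-1/2}.$$
By (a), the subtracted term is at most $4C\Gamma$, which proves (b).

**(c) For equal weights, $\Gamma\ge c\theta$, where $\theta=\min\{1,\gamma_2,(\ln\rho)/2p\}$.** Here $\rho=m_1/m_2$. If $\rho\le2^{28}$, then $\gamma_2\le2^{14}\gamma_1$ and (b) suffices. If $\theta^2m_2<1$, which includes the case $p=\infty$, then (a) suffices.

Otherwise use the coin instance with $k=\lfloor\theta^2m_2\rfloor\le\min\{d,m_2\}$, and put $u=\frac18\sqrt{k/m_2}\in[\theta/16,\theta/8]$. By (5) and Markov's inequality, with probability at least $\frac1{16}-\frac1{64}$,
$$A_2\ge u\qquad\text{and}\qquad A_1\le32u/\sqrt\rho\le u/2.$$
We claim that $\Delta_2>u/2$ on this event. If not, the doubled empirical risks of $\hat h$ are at least $1-2A_1$ and $1-u$. Those of group 2's own empirical risk minimizer are at most $1+2A_1$ and $1-2u$. Optimality of $\hat h$ then gives
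$$(1-u)^p-(1-2u)^p\le(1+2A_1)^p-(1-2A_1)^p.$$
By the mean value theorem, $u(1-2u)^{p-1}\le4A_1(1+u)^{p-1}$. Since $u\le\frac18$ and $4up\le\frac14\ln\rho$, it follows that
$$\sqrt\rho\le128\Big(\frac{1+u}{1-2u}\Big)^{p-1}\le128e^{4up}\le128\rho^{1/4}.$$
This contradicts $\rho>2^{28}$. Hence $\Gamma\ge3u/128$, which proves (c).

**(d) If $d\ge m_2$, then $\Gamma\ge1-\kappa-1/m_2$.** We may assume $\kappa<1$, so $p<\infty$ and $\rho>1$. Give both groups the memorization instance of Section 4. Suppose that all sample points are distinct and that $\hat R_2>\kappa+1/m_2$. Then some minority point is not memorized.

If $\hat h$ memorizes no majority point, discard its non-sample points and add that minority point. This strictly lowers the malfare.

Otherwise exchange a memorized majority point for it. The term $w_1\hat R_1^p$ rises by at most $pw_1/m_1$. The term $w_2\hat R_2^p$ falls by at least
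$$\frac{pw_2}{m_2}\Big(\hat R_2-\frac1{m_2}\Big)^{p-1}>\frac{pw_1}{m_1},$$
where we used $\kappa^{p-1}=1/\rho$ if $p>1$, and $\rho>1$ if $p=1$.

Both cases contradict optimality. So $\Delta_2\ge1-m_2/N-\kappa-1/m_2$ whenever the points are distinct. Letting $N\to\infty$ proves (d).

**Part 1.** The lower bound follows from (a), (b), and (c). For the upper bound, $1-\kappa\le(\ln\rho)/(p-1)\le2(\ln\rho)/p$ when $p\ge2$, so (4) and uniform convergence suffice. When $p<2$, either $\rho\ge e$ and $(\ln\rho)/p\ge\frac12$, or $\rho<e$ and $\gamma_2\le\sqrt e\,\gamma_1$. In both cases uniform convergence alone suffices.

**Part 2.** Here $\rho=\kappa=1$. Combine (4), (a), (b), and $\Gamma\le1$.

**Part 3.** Combine (4) and (d).

**Part 4.** Part 3 of Theorem 3 gives $\Gamma^\tau\le\tau+C(\gamma_1+m_2^{-1/2})$. With uniform convergence, this proves the upper bound.

For the lower bound, $\Gamma^\tau\ge\Gamma$, and the weights play no role when $p=\infty$. By (a) and (b), it remains to show that $\Gamma^\tau\ge c\min\{1,\gamma_2,\tau\}$. Give group 2 the coin instance with $k=\min\{d,m_2\}$. Put group 1 on an extra point where all hypotheses agree and have risk $\frac12-\tau$. Then $\hat V=\max\{\hat R_1,\frac12-A_2\}$, so
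$$\Delta_2\ge\tfrac12-\hat V\ge\min\{\tau,A_2\}-|\hat R_1-R_1|.$$
By (5), $\mathbb E\Delta_2\ge c\min\{1,\gamma_2,\tau\}-\frac12m_1^{-1/2}$. By (a), the subtracted term is at most $2\Gamma^\tau$, which completes the proof. ∎
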